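# THE EXTENDED DAI–YUAN CLASS OF CONJUGATE GRADIENT METHODS WITH AN ADAPTIVE PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai and Yuan combined the denominators of the FR and DY conjugate gradient formulae with a real weight $\lambda$. They proved descent and global convergence when $\lambda$ is a constant compatible with the line search, and left adaptive choices open. We study the choices $\lambda_k=\Lambda(l_{k-1})$, where $\Lambda$ is continuous and $l_{k-1}$ is the ratio of the final to the initial slope in the last line search. For objectives that are bounded below and have Lipschitz gradients, we give necessary and sufficient conditions on $\Lambda$ under which all generalized Wolfe steps yield descent and $\liminf\|g_k\|=0$. A rule that violates the conditions fails on a strongly convex function of two variables. Constant rules give back the theorem of Dai and Yuan. Every continuous nondecreasing rule with $\Lambda(0)=0$ needs only the standard Wolfe conditions, and so does the rule $\frac32l+\frac14$ that they proposed. For this last rule, with the slope ratios confined to a bounded interval, we also prove a rate that improves as the ratios fluctuate. It gives $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations without restarts if the line search alternates between two separated ranges of ratios.

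**Key words:** conjugate gradient, adaptive parameter, Wolfe conditions, global convergence.

**AMS classifications:** 65K05, 90C30.

## 1. Introduction

We are concerned with the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

for a continuously differentiable $f$ with gradient $g$. Writing $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$, a conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.3}$$

The scalars studied here are

$$\beta_k=\frac{\|g_k\|^2}{\lambda_k\|g_{k-1}\|^2+(1-\lambda_k)d_{k-1}^Ty_{k-1}}. \tag{1.4}$$

The value $\lambda_k\equiv1$ gives the Fletcher–Reeves (FR) method [8], and $\lambda_k\equiv0$ gives the Dai–Yuan (DY) method [4]. The stepsize $\alpha_k>0$ is subject to the generalized Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{1.5}$$

$$l_k:=\frac{g_{k+1}^Td_k}{g_k^Td_k}\in I:=[-\sigma_2,\sigma_1], \tag{1.6}$$

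where $0<\delta<\sigma_1<1$ and $0<\sigma_2\le\infty$. If $\sigma_2=\infty$, then $I=(-\infty,\sigma_1]$ and these are the standard Wolfe conditions.

Building on Al-Baali's analysis of the FR method [1], Dai and Yuan treated constant parameters $\lambda\in[0,1]$ in [5] and all real constants in [6]. Theorem 3.3 of [6] states that if

$$\sigma_1-1\le(\sigma_1+\sigma_2)\lambda\le1, \tag{1.7}$$

then every $d_k$ is a descent direction and

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.8}$$

Under the standard Wolfe conditions this covers only $\lambda=0$. At the end of [6] they report promising experiments with

$$\lambda_k=\tfrac32l_{k-1}+\tfrac14, \tag{1.9}$$

and call for a study of such choices. Their proof writes $\beta_k$ as a quotient $\phi_k/\phi_{k-1}$, and the identity behind this is lost when the parameter varies.

Several sufficient conditions are known for varying coefficients. Gilbert and Nocedal [9] and Hu and Storey [11] compare $\beta_k$, or products of the $\beta_k$, with the FR values. The three-parameter family in [7] obtains descent through Powell's restart criterion, and Dai's hybrid family [3] uses a truncated numerator. Recently, Lucambio Pérez and Prudente [12, Theorem 4.3] proved convergence, also for vector problems, when $0\le\beta_k\le\omega_k/\omega_{k-1}$ for a suitable sequence $\omega_k$. These results do not determine which adaptive parameters in (1.4) work, and we know of no convergence proof for (1.9).

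This paper settles the question for all rules

$$\lambda_k=\Lambda(l_{k-1}),\qquad \Lambda:I\to R\ \text{ continuous}. \tag{1.10}$$

Under Assumption 2.1 below, Theorem 3.3 gives three conditions on $\Lambda$ that together are necessary and sufficient for descent and (1.8). The first is a monotonicity condition, the second generalizes (1.7), and the third is an explicit test involving at most two steps. For constant rules they reduce to (1.7). If $\Lambda(0)=0$, only monotonicity remains. The rule (1.9) satisfies all three for every $\sigma_1$ and $\sigma_2$, including $\sigma_2=\infty$.

The proof represents the method by products of $2\times2$ matrices and constructs an invariant convex set for them. Such sets are a familiar tool for the lower spectral radius of a family of matrices; see Guglielmi and Protasov [10]. Our necessity argument uses cycles in the spirit of Rockafellar's cyclic monotonicity [13].

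Section 2 sets up the matrix representation, and Section 3 proves the characterization. Section 4 treats affine rules and their rate of convergence. Section 5 contains closing remarks.

## 2. Preliminaries

The method stops if it meets a zero gradient, so we consider only iterations with $g_k\ne0$.

**Assumption 2.1** *The function $f$ is continuously differentiable on $R^n$ and bounded below on $\mathcal L=\{x:f(x)\le f(x_1)\}$. Its gradient is Lipschitz continuous with constant $L$ on a neighborhood of $\mathcal L$.*

Put $\Delta=f(x_1)-\inf_{\mathcal L}f$.

**Definition 2.2** *Fix $\delta,\sigma_1,\sigma_2$. A rule $\Lambda$ is* safe *if the following holds for every $n$, every $f$ and $x_1$ satisfying Assumption 2.1, and every choice of steps satisfying (1.5)–(1.6): the denominators in (1.4) are nonzero, every $d_k$ is a descent direction, and (1.8) holds unless the method stops.*

The first estimate below is the condition of Wolfe [14] and Zoutendijk [15].

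**Lemma 2.3** *Under Assumption 2.1, any steps that satisfy (1.5)–(1.6) along descent directions obey*

$$\sum_k\frac{(g_k^Td_k)^2}{\|d_k\|^2}\le\frac{L\Delta}{\delta(1-\sigma_1)},\qquad \|g_k\|^2\le2L\Delta. \tag{2.1}$$

**Proof** We have $(1-\sigma_1)|g_k^Td_k|\le y_k^Td_k\le L\alpha_k\|d_k\|^2$. Inserting this in (1.5) and summing gives the first bound.

While the segment from $x_k$ to $x_k-tg_k$ lies in $\mathcal L$, the derivative of $f(x_k-tg_k)$ is at most $-(1-Lt)\|g_k\|^2$. Hence the segment stays in $\mathcal L$ up to $t=1/L$, where $f$ has dropped by at least $\|g_k\|^2/(2L)$. This gives the second bound. □

For real $t$ let $e_t=(t,1)$. For $l\in I$ and $z=(u,v)\in R^2$ define

$$m(l)=l\Lambda(l),\qquad \pi_l(z)=v-\Lambda(l)u,\qquad M_lz=\big(lv,\ v+\Lambda(l)(lv-u)\big).$$

One checks directly that

$$M_lz=z+(lv-u)\big(1,\Lambda(l)\big)=m(l)z+\pi_l(z)e_l,\qquad \pi_l(M_lz)=\pi_l(z), \tag{2.2}$$

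$$M_le_s=\big(l,q(s,l)\big),\qquad q(s,l):=1+\Lambda(l)(l-s). \tag{2.3}$$

If $v>0$, we call $u/v$ the *inclination* of $z$. Let $\Omega=\{(u,v):v>\max\{0,u\}\}$. To a sequence of ratios $l_1,l_2,\dots$ we attach

$$z_1=e_0,\qquad z_{k+1}=M_{l_k}z_k,\qquad z_k=(u_k,v_k),\qquad a_k=v_k-u_k. \tag{2.4}$$

**Lemma 2.4** *Suppose that the method has made $k$ steps and that $z_1,\dots,z_k\in\Omega$. Put $w_j=a_jd_j/\|g_j\|^2$. Then for $j\le k$,*

$$g_j^Tw_j=-v_j,\qquad w_j=-\sum_{i\le j}\frac{a_ig_i}{\|g_i\|^2},\qquad \|w_j\|^2=\sum_{i\le j}\frac{v_i^2-u_i^2}{\|g_i\|^2}. \tag{2.5}$$

*The denominator of $\beta_{k+1}$ equals $\|g_k\|^2a_{k+1}/a_k$. If $a_{k+1}\neq0$, then (2.5) also holds for $j=k+1$. In particular, $z_{k+1}\in\Omega$ implies that $d_{k+1}$ is a well-defined descent direction.*

**Proof** The case $j=1$ is clear. Assume (2.5) for $j=k$, and write $\lambda=\Lambda(l_k)$. Then $d_k^Ty_k=(1-l_k)\|g_k\|^2v_k/a_k$, and

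$$\lambda a_k+(1-\lambda)(1-l_k)v_k=a_{k+1}.$$

This gives the denominator. If $a_{k+1}\ne0$, then (1.3) becomes $w_{k+1}=w_k-a_{k+1}g_{k+1}/\|g_{k+1}\|^2$. Since $g_{k+1}^Tw_k=-l_kv_k=-u_{k+1}$, the first and third identities follow by taking the inner product with $g_{k+1}$ and by squaring. □

The next lemma adapts the summation arguments of [4, 5] to this notation.

**Lemma 2.5** *Let Assumption 2.1 hold and let the steps satisfy (1.5)–(1.6). If $z_k\in\Omega$ for all $k$ and $\sum\|z_k\|^2=\infty$, then (1.8) holds.*

**Proof** Put $V_k=\sum_{j\le k}v_j^2$. If $\|g_k\|\ge\varepsilon>0$ for $k\le N$, then $\|w_k\|^2\le V_k/\varepsilon^2$ for these $k$. So (2.1) gives

$$\varepsilon^2\sum_{k\le N}\frac{v_k^2}{V_k}\le\frac{L\Delta}{\delta(1-\sigma_1)}. \tag{2.6}$$

If (1.8) fails, this holds for all $N$ with one $\varepsilon$. The Abel–Dini theorem then gives $\sum v_k^2<\infty$. Since $\|w_k\|^2\ge0$, (2.5) and (2.1) yield $\sum u_k^2\le2L\Delta\varepsilon^{-2}\sum v_k^2<\infty$, a contradiction. □

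In the other direction, a summable sequence (2.4) is produced by an actual run whose gradients stay away from zero.

**Lemma 2.6** *Let $(l_k)$ be a finite or infinite bounded sequence in $I$. Suppose that $z_k\in\Omega$ for each of its indices $k$, and that $\sum\|z_k\|<\infty$. Then there are a strongly convex $f$ on $R^2$ with Lipschitz gradient, a starting point, and steps satisfying (1.5)–(1.6), for which the method has the ratios $l_k$ and $\|g_{k+1}\|\ge\frac12$ for each such $k$.*

**Proof** Set

$$H=4\sum_k(a_k+v_k),\qquad \chi=\frac{1-\sigma_1}2,\qquad \mu=\sup_k(1-l_k),\qquad \vartheta=\frac\chi\mu\le\frac12,\qquad \zeta=\Big(\frac\chi H,1\Big).$$

For $x=(X,Y)$ write $Z=\zeta^Tx$. We take $f(x)=F(X)+\frac12Z^2$ and construct $F'$ along with the iterates. The second component of $g$ is $Z$.

Let $x_1=0$ and $F'(0)=-1/H$, so that $w_1=(H,0)$. Take the steps

$$x_{k+1}=x_k+\tau_kw_k,\qquad \tau_1=\frac1\chi,\qquad \tau_k=\frac{\chi v_k}{9H^2}\quad(k\ge2).$$

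Then $Z_2=1$ and $\tau_1(\zeta^Tw_1)^2=\chi v_1$.

Suppose that $k$ iterates have been constructed, with the required ratios and with $|Z_j-1|\le\frac12$ for $2\le j\le k$. Then $\|g_j\|\ge\frac12$ for these $j$, and (2.5) gives $\|w_k-w_1\|\le H/2$. Hence the first component $\omega_k$ of $w_k$ lies in $[H/2,3H/2]$, and $|\zeta^Tw_k|\le3H$. It follows that

$$\tau_k(\zeta^Tw_k)^2\le\chi v_k,\qquad |Z_{k+1}-1|\le3H\sum_{j\ge2}\tau_j\le\frac\chi{12}.$$

We have $X_{k+1}=X_k+\tau_k\omega_k>X_k$. Define $F'(X_{k+1})=F'(X_k)+D_k$, where

$$\omega_kD_k=(1-l_k)v_k-\tau_k(\zeta^Tw_k)^2\in[\chi v_k,\mu v_k].$$

Then $y_k^Tw_k=(1-l_k)v_k$, so the $k$th ratio is $l_k$.

On $[X_k,X_{k+1}]$ let $F'$ consist of two linear pieces. It gains $\vartheta D_k$ on the first fraction $1-\vartheta$ of the interval, and $(1-\vartheta)D_k$ on the rest. The mean of $F'-F'(X_k)$ over the interval is $\vartheta D_k$. Therefore

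$$f(x_{k+1})-f(x_k)=\tau_k\Big[-v_k+\vartheta\omega_kD_k+\tfrac12\tau_k(\zeta^Tw_k)^2\Big]\le-\sigma_1\tau_kv_k,$$

which implies (1.5). This completes the induction.

The sequence $X_k$ is bounded, and the quotients $D_k/(X_{k+1}-X_k)$ lie between two positive constants. So do the slopes of $F'$. Extend $F'$ continuously to $R$, with slope $1$ outside $[0,\sup X_k]$. Since $x\mapsto(X,Z)$ is linear and invertible, $f$ is strongly convex with Lipschitz gradient. □

## 3. Convergence properties

Let $J=(j_-,j_+)$ be the largest open interval with $0\in J\subset I$ on which $m<1$. Here $j_-$ may be $-\infty$, and $\bar J$ denotes the closure of $J$ in $R$. Let

$$O=\{l\in I:m(l)<0\}.$$

For $t\in J$ define

$$\nu(t)=\exp\Big(-\int_0^t\frac{\Lambda(s)\,ds}{1-m(s)}\Big),\qquad \gamma_t=\frac{e_t}{\nu(t)},\qquad h(t)=\pi_t(\gamma_t)=\frac{1-m(t)}{\nu(t)}>0,$$

and introduce the closed convex set

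$$K=\{z\in R^2:\ \pi_t(z)\ge h(t)\ \text{ for all }t\in J\}.$$

Our conditions on $\Lambda$ are the following.

**(C1)** $(\Lambda(l)-\Lambda(t))(l-t)\ge0$ for all $t\in J$ and $l\in I$.

**(C2)** $1+\Lambda(l)(l-s)>\max\{0,l\}$ for all $s\in J$ and $l\in O$.

**(C3)** $M_l\gamma_s\in K$ and $M_{l'}M_l\gamma_s\in K$ for all $s\in J$ and $l,l'\in O$.

We begin with sufficiency.

**Theorem 3.1** *A continuous rule $\Lambda$ that satisfies (C1)–(C3) is safe.*

**Proof** We first draw three consequences of (C1).

(a) For $s,t\in J$,

$$\frac d{ds}\pi_t(\gamma_s)=\frac{\Lambda(s)-\Lambda(t)}{\nu(s)(1-m(s))}.$$

So $\pi_t(\gamma_s)$ is smallest at $s=t$, and hence $\gamma_s\in K$. Moreover, a point of $K$ with $v>0$ and inclination $s\in J$ equals $c\gamma_s$ with $c\ge1$, as one sees by applying $\pi_s$.

(b) Taking $t=0$ gives $m(l)\ge l\Lambda(0)$. So all elements of $O$ are negative if $\Lambda(0)>0$, and all are positive if $\Lambda(0)<0$. If $\Lambda(0)=0$, then $O$ is empty.

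(c) If $l\in I$ and $l>j_+$, then $m(j_+)=1$ and $\Lambda(l)\ge1/j_+$. Every $z\in K$ then satisfies $\pi_{j_+}(z)\ge0$, that is, $u\le j_+v$. Likewise, if $l\in I$ and $l<j_-$, then $\Lambda(l)\le1/j_-$ and $u\ge j_-v$ on $K$. In both cases $m(l)>1$, so $O\subset\bar J$.

By (2.2) and (c), if $z\in K$, $v\ge0$ and $l\in I\setminus O$, then

$$M_lz=\theta z+ce_t\qquad\text{with }\theta\ge0,\quad c\ge0,\quad t\in\bar J. \tag{3.1}$$

For $l\in\bar J$ we take $\theta=m(l)$, $c=\pi_l(z)$ and $t=l$. For $l\notin\bar J$ we take $\theta=1$, $c=\Lambda(l)(lv-u)$ and $t=1/\Lambda(l)$.

*Step 1: an invariant set.* Let

$$G=\{\gamma_s:s\in J\}\cup\{M_l\gamma_s:s\in J,\ l\in O\}.$$

Let $\mathcal C$ be the closure of the set of finite sums $\sum c_ip_i$ with $p_i\in G$, $c_i\ge0$ and $\sum c_i\ge1$. By (a), (C2) and (C3), we have $\mathcal C\subset K\cap\{v\ge0\}$. Adding $ce_t$ with $c\ge0$ and $t\in\bar J$ preserves $\mathcal C$.

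We claim that $M_l\mathcal C\subset\mathcal C$ for every $l\in I$. For $l\notin\bar J$ this follows from (3.1). By continuity in $l$, it remains to consider $l\in J$.

If $l\in J\setminus O$ and $z\in\mathcal C$, then

$$M_lz=m(l)z+\pi_l(z)\nu(l)\gamma_l,\qquad \pi_l(z)\nu(l)\ge1-m(l),$$

so $M_lz\in\mathcal C$.

If $l\in J\cap O$, it suffices to show that $M_lp\in\mathcal C$ for $p\in G$. When the inclination of $p$ lies in $J$, (a) gives $p=c\gamma_s$ with $c\ge1$, and the assertion is clear. Otherwise $p$ is the image of some $\gamma_s$ under a step from $O$. By (2.3), (C2) and (b), its inclination $s'\notin J$ has the sign of $l$, and so $|s'|>|l|$. As $\Lambda(l)$ has the opposite sign, $q(s',l)>1$. Thus $M_lp$ has positive second component and inclination $l/q(s',l)\in J$. It lies in $K$ by (C3), and hence in $\mathcal C$ by (a). The claim is proved.

*Step 2: descent.* Define an open convex cone $\Omega'$ as follows. It consists of the points of $\Omega$ with inclination less than $j_+$ if $\Lambda(0)>0$, and of those with inclination greater than $j_-$ if $\Lambda(0)<0$. If $\Lambda(0)=0$, put $\Omega'=\Omega$. Let $z\in\mathcal C\cap\Omega'$ have inclination $s$. We show that $M_lz\in\Omega'$ for all $l\in I$.

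Suppose that $l\notin O$. In (3.1), $e_t$ lies in the closure of $\Omega'$, so the assertion holds if $\theta>0$. If $\theta=0$, then $l=0$ or $\Lambda(l)=0$. In the first case $M_lz=\pi_0(z)e_0$, with $\pi_0(z)\ge1$. In the second case $M_lz=ve_l$, and (C1) gives $l<0$ if $\Lambda(0)>0$ and $l>0$ if $\Lambda(0)<0$. In both cases $M_lz\in\Omega'$.

Suppose that $l\in O$. If $s\in J$, then $q(s,l)>\max\{0,l\}$ by (C2). If $s\notin J$, then (b) and the definition of $\Omega'$ show that $s$ has the sign of $l$. Also $|s|\ge|l|$, because $l\in\bar J$. Hence $q(s,l)\ge1>\max\{0,l\}$. In either case $M_lz\in\Omega$ and its inclination has the sign of $l$. By (b), $M_lz\in\Omega'$.

*Step 3: convergence.* Since $z_1=\gamma_0\in\mathcal C\cap\Omega'$, every $z_k$ lies in $\mathcal C\cap\Omega'$. By Lemma 2.4, the method is well defined and gives descent directions. Finally $\pi_0(z_k)\ge h(0)=1$, so $\|z_k\|$ is bounded away from zero. Lemma 2.5 gives (1.8). □

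Necessity holds even within a small class of objectives.

**Theorem 3.2** *Let $\Lambda$ be continuous. If the requirements of Definition 2.2 hold for all strongly convex functions on $R^2$ with Lipschitz gradient, then (C1)–(C3) hold.*

**Proof** Let $R_0$ be the set of all points $z_k$ that (2.4) generates from finite sequences in $I$.

First, $R_0\subset\Omega$. Suppose that $z_1,\dots,z_k\in\Omega$ for all choices of the ratios. By Lemma 2.6, every $(l_1,\dots,l_k)\in I^k$ occurs in a run with $g_{k+1}\ne0$. The hypothesis and Lemma 2.4 then give $a_{k+1}\ne0$ and $v_{k+1}/a_{k+1}>0$. The function $a_{k+1}$ is continuous on the connected set $I^k$ and equals $1$ at the origin. So $a_{k+1}$ and $v_{k+1}$ are positive, which means that $z_{k+1}\in\Omega$.

Second,

$$\pi_0(z)\ge1\qquad\text{for all }z\in\bar R_0. \tag{3.2}$$

Indeed, for $z\in R_0$ we have $M_0z=\pi_0(z)e_0\in\Omega$, so $\pi_0(z)>0$. Suppose that $\pi_0(z)<1$. Take the ratios leading to $z$, append the ratio $0$, and repeat this block periodically. Each period multiplies $z_k$ by $\pi_0(z)$, so $\sum\|z_k\|<\infty$. Lemma 2.6 then gives a run that violates (1.8). This proves (3.2) on $R_0$, and hence on its closure.

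Now let $t\in J$. Since $M_te_0=(t,1+m(t))\in\Omega$, we have $|m(t)|<1$. By (2.2), the powers of $M_t$ converge to the map

$$P_tz=\frac{\pi_t(z)}{1-m(t)}\,e_t=\frac{\pi_t(z)}{h(t)}\,\gamma_t .$$

Thus $P_t\bar R_0\subset\bar R_0$. Given $s,t\in J$, divide the segment between them into equal parts by the points $s=t_0,t_1,\dots,t_p=t$. Then

$$P_{t_p}\cdots P_{t_1}e_s=\prod_{i=1}^p\Big(1+\frac{\Lambda(t_i)(t_i-t_{i-1})}{1-m(t_i)}\Big)e_t\ \longrightarrow\ \frac{\nu(s)}{\nu(t)}\,e_t\qquad(p\to\infty).$$

Consequently, for every real $c$,

$$c\gamma_s\in\bar R_0\quad\Longrightarrow\quad c\gamma_t\in\bar R_0. \tag{3.3}$$

Since $\gamma_0\in R_0$, every $\gamma_s$ lies in $\bar R_0$. For $z\in\bar R_0$, applying (3.3) to $P_tz$ shows that $(\pi_t(z)/h(t))e_0\in\bar R_0$. By (3.2), $\pi_t(z)\ge h(t)$. Hence $\bar R_0\subset K$.

As $\bar R_0$ is invariant under all $M_l$, condition (C3) follows. So does (C1), because

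$$0\le\pi_t(M_l\gamma_t)-h(t)=\frac{(\Lambda(l)-\Lambda(t))(l-t)}{\nu(t)}.$$

Finally, the inclinations of the points of $R_0$ form an interval, since they are a union of continuous images of the sets $I^k$, each containing $0$. The closure of this interval contains the open interval $J$, so the interval itself contains $J$. Thus for each $s\in J$ a positive multiple of $e_s$ lies in $R_0$. Therefore $M_le_s\in\Omega$, which gives (C2). □

The two theorems together give the main result.

**Theorem 3.3** *Let $0<\delta<\sigma_1<1$ and $0<\sigma_2\le\infty$, and let $\Lambda:I\to R$ be continuous. For the method (1.2)–(1.4), (1.10) with the line search (1.5)–(1.6), the following are equivalent.*

*(i) The rule $\Lambda$ is safe.*

*(ii) The requirements of Definition 2.2 hold for all strongly convex functions of two variables with Lipschitz gradient.*

*(iii) Conditions (C1)–(C3) hold.*

The main theorem of [6] is the sufficiency half of the following special case.

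**Corollary 3.4** *A constant rule $\Lambda\equiv\lambda$ is safe if and only if (1.7) holds, with the convention $\infty\cdot0=0$.*

**Proof** Here $\nu(t)=1-\lambda t$, $h\equiv1$ and $K=\{v-\lambda u\ge1\}$. Every $M_l$ preserves $v-\lambda u$, so (C1) and (C3) hold. If $\lambda=0$, condition (C2) is empty.

If $\lambda>0$, then $j_+=\min\{\sigma_1,1/\lambda\}$, and (C2) says that $\lambda(j_++\sigma_2)\le1$. This excludes $j_+=1/\lambda$ and is equivalent to (1.7).

If $\lambda<0$, then $j_-=\max\{-\sigma_2,1/\lambda\}$, and (C2) says that $\lambda(\sigma_1-j_-)\ge\sigma_1-1$. This excludes $j_-=1/\lambda$ and is again equivalent to (1.7). □

**Corollary 3.5** *A continuous rule with $\Lambda(0)=0$ is safe if and only if (C1) holds. In particular, every continuous nondecreasing rule with $\Lambda(0)=0$ is safe under the standard Wolfe conditions.*

**Proof** Under (C1) the set $O$ is empty, so (C2) and (C3) are vacuous. □

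The result extends to hybrid methods, such as the one whose numerator in (1.4) is $\max\{0,\min\{g_k^Ty_{k-1},\|g_k\|^2\}\}$.

**Theorem 3.6** *Let $\Lambda$ be continuous and safe, and replace $\beta_k$ by $\theta_k\beta_k$ with arbitrary $\theta_k\in[0,1]$. Under Assumption 2.1 and (1.5)–(1.6), the method is still well defined, gives descent directions and satisfies (1.8).*

**Proof** If $\theta_{k+1}>0$, put $z_{k+1}=M_{l_k}z_k+c_ke_0$. Choose $c_k\ge0$ so that this addition multiplies $v-u$ by $1/\theta_{k+1}$. The proof of (2.5) is then unchanged, and the addition preserves $\mathcal C\cap\Omega'$. If $\theta_{k+1}=0$, the method restarts, and we begin (2.4) again. Descent follows as before.

If there are infinitely many restarts, (2.1) shows that $\|g_k\|\to0$ along them. Otherwise apply Lemma 2.5 from the last restart on. □

## 4. Affine rules

We now consider

$$\Lambda(l)=\lambda_0+\kappa l. \tag{4.1}$$

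The case $\kappa=0$ is Corollary 3.4. If $\kappa<0$, then (C1) fails, however small $\sigma_1$ and $\sigma_2$ are.

For example, take $\sigma_1=\sigma_2=\frac12$ and $\Lambda(l)=\frac12-l$. Every value of this rule satisfies (1.7). Yet the ratios $\frac12,0,\frac12,0,\dots$ give $z_2=(\frac12,1)$ and $z_3=\frac34z_1$. By Lemma 2.6, there is a strongly convex problem on which all directions are downhill and $\|g_k\|\ge\frac12$ for all $k\ge2$. With the rule (1.9), the same ratios give $z_3=\frac{11}8z_1$.

From now on let $\kappa>0$. Define $A,B>0$ by $A-B=\lambda_0$ and $AB=\kappa$, and put

$$U=v-Au,\qquad W=v+Bu,\qquad Q=UW,\qquad \Psi=U^{A/(A+B)}W^{B/(A+B)}.$$

The cone $\mathcal E=\{U>0,\ W>0\}$ lies in $\{v>0\}$ and has the edges $e_{1/A}$ and $e_{-1/B}$. On $\mathcal E$, the function $\Psi$ is concave and homogeneous of degree one, with

$$\nabla\log\Psi=\frac{(-\lambda_0v-\kappa u,\ v)}{Q}. \tag{4.2}$$

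Since $Q(e_t)=1-m(t)$, we have $J\subset(-1/B,1/A)$, and $\Psi(e_t)=\nu(t)$ on $J$.

**Lemma 4.1** *Suppose that $3\lambda_0^2\le4\kappa$. Then $M_l\mathcal E\subset\mathcal E$, and $\Psi(M_lz)\ge\Psi(z)$ for $z\in\mathcal E$ and $l\in I$. If $3\lambda_0^2<4\kappa$ and $\sigma_2<\infty$, there is $c>0$, depending only on $\lambda_0,\kappa$ and $I$, such that*

$$\log\Psi(M_lz)-\log\Psi(z)\ge c\,(l-s)^2 \tag{4.3}$$

*for all $l\in I$ and all $z\in\mathcal E$, where $s$ is the inclination of $z$.*

**Proof** Write $m=m(l)$. From (2.2) we obtain

$$\begin{aligned}U(M_le_{1/A})&=\tfrac BA(1-Al)^2,& W(M_le_{1/A})&=\tfrac BA+m,\\ U(M_le_{-1/B})&=\tfrac AB+m,& W(M_le_{-1/B})&=\tfrac AB(1+Bl)^2.\end{aligned} \tag{4.4}$$

The minimum of $m$ over $R$ is $-(A-B)^2/(4AB)$. So these four numbers are nonnegative for all real $l$ exactly when $\frac13\le A/B\le3$, which is the condition $3\lambda_0^2\le4\kappa$. The squares vanish only where $m=1$. Hence $M_l\mathcal E\subset\mathcal E$, and neither edge is mapped to zero.

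By homogeneity we may take $z=e_s$. Put $z(\tau)=z+\tau(M_lz-z)$. By (4.2), the derivative of $\log\Psi$ in the direction $(1,\Lambda(l))$ is $\kappa(lv-u)/Q$. Therefore

$$\log\frac{\Psi(M_lz)}{\Psi(z)}=\kappa(l-s)^2\,T,\qquad T=\int_0^1\frac{1-(1-m)\tau}{Q(z(\tau))}\,d\tau. \tag{4.5}$$

If $m\ge0$, the numerator is at least $1-\tau$, so $T>0$.

Let $m<0$, and put $\tau^*=1/(1-m)$ and $p_\rho=z(\tau^*-\rho)$. The point $z(\tau^*)$ is a multiple of $e_l$ and is fixed by $M_l$. The vector $(1,\Lambda(l))$ is an eigenvector of $M_l$ with eigenvalue $m$. Hence $M_lp_\rho=z(\tau^*-m\rho)$. Splitting the integral at $\tau^*$ gives

$$T=(1-m)\int_0^{\tau^*}\rho\,\frac{Q(M_lp_\rho)-m^2Q(p_\rho)}{Q(p_\rho)\,Q(M_lp_\rho)}\,d\rho. \tag{4.6}$$

Since $M_lp=mp+\pi_l(p)e_l$ and $Q$ is a quadratic form,

$$Q(M_lp)-m^2Q(p)=\pi_l(p)\,\ell(p)$$

for some linear form $\ell$. As $m<1$, we have $-1/B<l<1/A$, and so $-B<\Lambda(l)<A$. Thus $\pi_l>0$ on both edges of $\mathcal E$. On the edges, $Q(p)=0$ and $Q(M_lp)\ge0$. Hence $\ell\ge0$ on the edges, and therefore on $\mathcal E$. This proves $T\ge0$.

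Now assume that $3\lambda_0^2<4\kappa$ and that $I$ is bounded. On the compact set $\{l:m(l)\le0\}$, all four numbers in (4.4) are positive. The argument just given shows that $Q(M_lp)-m^2Q(p)>0$ for these $l$ and all nonzero $p\in\bar{\mathcal E}$. By compactness and homogeneity, this difference is at least $c_1Q(M_lp)$ for some $c_1>0$.

The points $z(\tau)$ range over a bounded set, so $Q(z(\tau))\le c_2$. Hence $T\ge1/(2c_2)$ if $m\ge0$, and $T\ge c_1/(2c_2(1-m))$ if $m<0$. Since $m$ is bounded below, (4.3) follows. □

**Theorem 4.2** *Consider the rule (4.1) with $\kappa>0$.*

*(i) Suppose that $3\lambda_0^2\le4\kappa$, and that $\lambda_0\ge0$ or $\lambda_0+\kappa\ge1$. Then the rule is safe for all $0<\delta<\sigma_1<1$ and $0<\sigma_2\le\infty$. In particular, (1.9) is safe under the standard Wolfe conditions.*

*(ii) If $I\supset[-1/B,1/A]$ and the rule is safe, then $3\lambda_0^2\le4\kappa$.*

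**Proof** (i) Condition (C1) is clear. For $s\in J$, Lemma 4.1 gives $M_le_s\in\mathcal E$, so $q(s,l)>0$. If $\lambda_0\ge0$, the elements of $O$ are negative, and (C2) follows. If $\lambda_0+\kappa\ge1$, then $(1-A)(1+B)=1-\lambda_0-\kappa\le0$. So $A\ge1$ and $\mathcal E\subset\Omega$, and (C2) follows again.

By concavity, homogeneity and (4.2),

$$\Psi(z)\le\nabla\Psi(e_t)^Tz=\frac{\pi_t(z)}{h(t)}\qquad(z\in\mathcal E,\ t\in J).$$

So every $z\in\mathcal E$ with $\Psi(z)\ge1$ lies in $K$. Since $\Psi(\gamma_s)=1$, Lemma 4.1 gives (C3). Now apply Theorem 3.1.

(ii) We may assume that $\lambda_0\ne0$. Here $J=(-1/B,1/A)$, $\pi_{1/A}=U$ and $\pi_{-1/B}=W$, so $K\subset\bar{\mathcal E}$. The minimizer $l=-\lambda_0/(2\kappa)$ of $m$ lies in $O$. By (C3), $M_le_s\in\bar{\mathcal E}$ for all $s\in J$. Letting $s$ tend to the ends of $J$ shows that the numbers (4.4) are nonnegative at this $l$. Hence $3\lambda_0^2\le4\kappa$. □

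For a constant parameter, the points $z_k$ remain on a line. For the present rules, (4.3) shows that they move outward when the ratios change. This leads to a rate.

**Theorem 4.3** *Let the hypotheses of Theorem 4.2(i) hold with $3\lambda_0^2<4\kappa$, as they do for (1.9). Let $\sigma_2<\infty$, and let Assumption 2.1 hold. There is a constant $C$, depending only on $\lambda_0,\kappa,\sigma_1,\sigma_2$, such that every run of $N$ steps satisfying (1.5)–(1.6) obeys*

$$\min_{k\le N}\|g_k\|^2\le\frac{C\,L\Delta}{\delta\,(1+\log N+E_N)},\qquad E_N=\sum_{k=2}^{N-1}(l_k-l_{k-1})^2. \tag{4.7}$$

**Proof** The constants $C_i$ below depend only on $\lambda_0,\kappa,\sigma_1,\sigma_2$. All $z_k$ lie in $\mathcal E\cap\Omega$. Let $s_k$ be their inclinations.

By (4.4), $q$ is positive on the compact set $[-1/B,1/A]\times I$. So $q_k=q(s_k,l_k)=v_{k+1}/v_k$ lies between two positive constants. From (2.3),

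$$s_{k+1}-l_k=-\frac{m(l_k)(l_k-s_k)}{q_k}.$$

Hence $|l_{k+1}-l_k|\le|l_{k+1}-s_{k+1}|+C_1|l_k-s_k|$. Since $\Psi(z_1)=1$, (4.3) gives

$$E_N\le C_2\sum_{k<N}(l_k-s_k)^2\le C_3\log\Psi(z_N).$$

Also $1\le\Psi(z_k)\le C_4v_k$. So $V_N=\sum_{k\le N}v_k^2$ is at least $\max\{N,\Psi(z_N)^2\}/C_4^2$. As $V_N\ge1$, we get

$$1+\log N+E_N\le C_5(1+\log V_N).$$

The upper bound on $q_k$ gives $V_k\le C_6V_{k-1}$ for $k\ge2$, with $C_6\ge1$. Therefore

$$\log\frac{V_k}{V_{k-1}}\le\frac{v_k^2}{V_{k-1}}\le C_6\frac{v_k^2}{V_k},\qquad\text{so that}\qquad 1+\log V_N\le C_6\sum_{k\le N}\frac{v_k^2}{V_k}.$$

Now use (2.6) with $\varepsilon=\min_{k\le N}\|g_k\|$. □

**Corollary 4.4** *In Theorem 4.3, fix $\delta<\sigma'<\sigma''<\sigma_1$. Require in addition that $l_k\ge\sigma''$ for odd $k$ and $l_k\le\sigma'$ for even $k$. Such steps always exist, and the method reaches $\|g_k\|\le\varepsilon$ in $O(1+L\Delta\varepsilon^{-2})$ iterations. The implied constant depends only on the rule and the line search parameters.*

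**Proof** Let $\sigma\in[\delta,\sigma_1]$. Along a descent direction the slope ratio starts at $1$. It cannot stay above $\sigma$, because $f$ is bounded below on $\mathcal L$. The first step at which it equals $\sigma$ satisfies (1.5)–(1.6). So the required steps exist. They give $E_N\ge(N-2)(\sigma''-\sigma')^2$, and (4.7) applies. □

## 5. Some discussions

Theorem 3.3 replaces the sufficient condition (1.7) for constant parameters by an exact description of the safe continuous rules (1.10). Keeping each $\lambda_k$ within the range (1.7) is not enough, as the example in Section 4 shows. Nor is it needed: under the standard Wolfe conditions that range is the single point $0$, while the safe rule (1.9) is unbounded.

Theorem 4.3 suggests a reason for the good behavior of (1.9) reported in [6], since variation in the accuracy of the line search improves the bound. The order $\varepsilon^{-2}$ is known for conjugate gradient methods with suitable restarts [2]. Corollary 4.4 obtains it within the class (1.4) without any restart. We do not claim that (4.7) is sharp, and we have made no numerical experiments.

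Convergence has been proved in the sense (1.8) only. For a general rule with $\Lambda(0)\neq0$, condition (C3) is an inequality in four real variables that has to be checked case by case. Discontinuous rules, and rules that use more information than $l_{k-1}$, are outside the characterization. Lemmas 2.4–2.6 do not depend on how the $\lambda_k$ are chosen and may be useful for such rules as well.
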